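\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbf{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\oX}{\overline{X}}
\newcommand{\orho}{\overline{\rho}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}

\title[Consistency under convolutional observation]{A short proof of consistency for convolutionally observed diffusion processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of the theorem of Nakakita and Uchida that their least-square estimators of the diffusion and drift parameters are consistent when an ergodic diffusion is observed through moving averages of known or unknown widths. An increment of a moving average is an average of ordinary increments on shifted grids, and on each grid It\^{o}'s product formula and the Burkholder--Davis--Gundy inequality give the required approximations. This replaces the stochastic expansions and the case-by-case covariance integrals of the original proof. No assumption is added. In particular, the proof covers coordinates without noise, for which the estimated width need not be consistent.
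\end{abstract}

\maketitle

\section{Introduction}

Let $X$ be the $\R^{d}$-valued solution of
\begin{align*}
\dd X_{t}=b(X_{t},\beta)\,\dd t+a(X_{t},\alpha)\,\dd w_{t},\qquad X_{-\lambda}=x_{-\lambda}.
\end{align*}
Here $\lambda>0$, and the $r$-dimensional Wiener process $w$ is independent of the initial value. The functions $a$ and $b$ are given, while $\theta=(\alpha,\beta)$ is an unknown point of a product $\Theta=\Theta_{1}\times\Theta_{2}\subset\R^{m_{1}}\times\R^{m_{2}}$ of compact convex sets. The data are
\begin{align}\label{eqObs}
\oX_{k}^{(i)}:=\int_{0}^{1}X^{(i)}_{(k-u\rho^{(i)})h}\,\dd u,\qquad k=0,\ldots,n,\quad i=1,\ldots,d,
\end{align}
where $h=h_{n}\to0$, $T:=nh\to\infty$, and the smoothing parameter $\rho$ lies in $\Theta_{\rho}:=[0,\orho]^{d}$ with $0<\orho h\le\lambda$. Thus the $i$-th coordinate is averaged over a window of length $\rho^{(i)}h$. A star marks the true value of a parameter.

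The case $\rho=\mathbf{0}$ is direct observation, for which see \citet{FZ1989}, \citet{Yoshida1992} and \citet{Kessler1997}. The case in which every $\rho^{(i)}$ equals one is integrated observation, studied by \citet{Gloter2000,Gloter2006}. The general scheme is due to \citet{NU2019}, cited below as [NU]. Their main result, Theorem 6 of [NU], says that certain least-square estimators of $\alpha$ and $\beta$ are consistent, whether $\rho$ is known or estimated. We know of no proof other than theirs. Our numbering and comparisons refer to the preprint; we have not consulted the journal version \citep{NU2020}.

The proof in [NU] begins with a stochastic expansion of convolutions and three estimates for its remainder (Theorem 7, Corollaries 8--10). Taylor expansion and a decomposition into blocks then lead to three laws of large numbers (Propositions 11--13). The limits involve two covariance functions, with eight and fifteen cases, which are integrated region by region and then checked for continuity (Lemmas 15 and 16). The estimator of $\rho$ requires one more such integration (Lemma 1).

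We keep the reduction to three laws of large numbers, but prove them by \emph{postponing the integration over $u$ in \eqref{eqObs} until the end}. For fixed $u$ we have ordinary increments of $X$ over disjoint intervals, so a sum with adapted weights is a single stochastic integral. The product of two increments, shifted by $u\rho^{(i)}h$ and $v\rho^{(j)}h$, contributes in proportion to the overlap
\begin{align*}
h\left(1-|u\rho^{(i)}-v\rho^{(j)}|\right)_{+}
\end{align*}
of their intervals. The function with fifteen cases is just the mean relative overlap, and in this form it is visibly continuous and positive. The function with eight cases is never needed, and the last integration becomes a change of the step from $h$ to $2h$. No result of [NU] is used.

The ingredients are classical. The effect of averaging on the increments of a random walk or a Brownian motion was computed by \citet{Working1960} and, for general averaging profiles, by \citet{Berglund2010}. That two increments covary through their overlap is the principle behind the estimator of \citet{HY2005}. Writing a sum as the stochastic integral of a step process is standard for direct observation \citep[see, for example,][]{Ganguly2024}. Uniformity in $\theta$ comes, as in [NU], from Kolmogorov's moment criterion \citep[cf.][]{IH1981}, whose short proof we include.

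Section 2 fixes the notation and assumptions. Section 3 treats the estimator of $\rho$, and Section 4 states the main theorem. Section 5 is a summary. The proofs are in Appendix A, apart from two elementary matters left to Appendix B. The test of $\rho^{(i)}=0$ in [NU] plays no part in the main theorem and is not discussed.

\section{Notations and assumptions}

\subsection{Notations}
For a vector or matrix $M$, let $M^{\otimes2}:=MM^{\top}$. The Euclidean and Frobenius norms are $|\cdot|$ and $\|\cdot\|$, and $\|\cdot\|_{p}$ is the norm of $L^{p}(P)$. The integer part of $y$ is $[y]$, and $y_{+}:=\max\{y,0\}$. The completed filtration generated by $x_{-\lambda}$ and $w$ is $(\cF_{t})_{t\ge-\lambda}$. We put
\begin{align*}
A(x,\alpha):=a(x,\alpha)^{\otimes2},\qquad \Delta_{k}:=\oX_{k}-\oX_{k-1},
\end{align*}
and omit the parameter from $a$, $A$ and $b$ when it takes its true value. For $y,z\ge0$, define
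\begin{align}\label{eqF}
f(y,z):=\int_{0}^{1}\!\!\int_{0}^{1}\left(1-|uy-vz|\right)_{+}\dd u\,\dd v,
\end{align}
and set
\begin{align*}
f_{ij}(\rho):=f(\rho^{(i)},\rho^{(j)}),\qquad
\mathbb{G}^{(i,j)}(x,\alpha|\rho):=f_{ij}(\rho)A^{(i,j)}(x,\alpha).
\end{align*}
The integrand in \eqref{eqF} is continuous, takes values in $[0,1]$ and equals $1$ at $u=v=0$. Hence $f$ is continuous, and there is a constant $c$ with
\begin{align}\label{eqBounds}
0<c\le f\le1\quad\text{on }[0,\orho]^{2}.
\end{align}
To evaluate $f$, let $\phi(y):=3y^{2}-|y|^{3}$ for $|y|\le1$ and $\phi(y):=3|y|-1$ for $|y|>1$. This is an even $C^{2}$ function with $\phi''(y)=6(1-|y|)_{+}$ and $\phi(0)=\phi'(0)=0$. Therefore, for $y,z>0$,
\begin{align}\label{eqClosed}
f(y,z)=\frac{\phi(y)+\phi(z)-\phi(y-z)}{6yz},\qquad f(y,0)=\frac{\phi'(y)}{6y},\qquad f(0,0)=1.
\end{align}
Written out, \eqref{eqClosed} is the table defining $f_{\mathbb{G}}$ in [NU] (see Appendix B), so $\mathbb{G}$ is the same function as theirs.

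\subsection{Assumptions}
The conditions are those of [NU].
\begin{itemize}
\item[{[A1]}]
\begin{itemize}
\item[(i)] The functions $a(x,\alpha)$ and $b(x,\beta)$ are Lipschitz in $x$, uniformly in $\theta\in\Theta$.
\item[(ii)] $\sup_{t\ge-\lambda}\mathbf{E}[|X_{t}|^{p}]$ is finite for every $p\ge0$.
\item[(iii)] $X$ has a unique invariant law $\nu_{0}$, and every $\nu_{0}$-integrable $g$ of polynomial growth satisfies
\begin{align*}
\frac{1}{t}\int_{-\lambda}^{t}g(X_{s})\,\dd s\to^{P}\nu_{0}(g):=\int g\,\dd\nu_{0}\qquad(t\to\infty).
\end{align*}
\end{itemize}
\item[{[A2]}] For $0\le i,j\le2$, the derivatives $\partial_{x}^{j}\partial_{\alpha}^{i}a$ and $\partial_{x}^{j}\partial_{\beta}^{i}b$ are continuous and of polynomial growth in $x$, uniformly in $\theta\in\Theta$.
\item[{[A3]}] For some $\chi>0$ and all $\theta\in\Theta$,
\begin{align*}
\mathbb{V}_{1}(\alpha)&:=-\nu_{0}\left(\|\mathbb{G}(\cdot,\alpha|\rho_{\star})-\mathbb{G}(\cdot,\alpha_{\star}|\rho_{\star})\|^{2}\right)\le-\chi|\alpha-\alpha_{\star}|^{2},\\
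\mathbb{V}_{2}(\beta)&:=-\nu_{0}\left(|b(\cdot,\beta)-b(\cdot,\beta_{\star})|^{2}\right)\le-\chi|\beta-\beta_{\star}|^{2}.
\end{align*}
\end{itemize}
Under [A1], all moments of $\nu_{0}$ are finite. Indeed, (iii) and bounded convergence give $\nu_{0}(\min\{|x|^{p},K\})\le\sup_{t}\mathbf{E}[|X_{t}|^{p}]$ for every $K$.

These conditions allow coordinates without noise, so we introduce
\begin{align*}
\cN:=\left\{i:\nu_{0}(A^{(i,i)})>0\right\}.
\end{align*}
If $i\notin\cN$, the $i$-th row of $a$ vanishes $\nu_{0}$-a.e., and so do $A^{(i,j)}$ and $A^{(j,i)}$ for all $j$.

\section{Estimation of the smoothing parameter}

The estimator of [NU] compares the quadratic variations at steps $h$ and $2h$. Let
\begin{align*}
R_{n}^{(i)}:=\frac{\sum_{k=1}^{n}\big(\oX_{k}^{(i)}-\oX_{k-1}^{(i)}\big)^{2}}{\sum_{k=1}^{[n/2]}\big(\oX_{2k}^{(i)}-\oX_{2k-2}^{(i)}\big)^{2}},
\qquad R(y):=\frac{f(y,y)}{f(y/2,y/2)},
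\end{align*}
where $R_{n}^{(i)}$ is given any fixed value if its denominator vanishes. By \eqref{eqClosed}, we have $R(y)=\phi(y)/(4\phi(y/2))$ for $y>0$. On $[0,1]$, $(1,2]$ and $(2,\infty)$, the function $R$ is therefore
\begin{align*}
\frac{6-2y}{6-y},\qquad\frac{6y-2}{6y^{2}-y^{3}},\qquad\frac{3y-1}{6y-4},
\end{align*}
respectively, as in [NU].

\begin{lemma}\label{lemR}
The function $R$ is continuous and strictly decreasing on $[0,\infty)$.
\end{lemma}

Define $\hat{\rho}_{n}^{(i)}\in[0,\orho]$ by applying $R^{-1}$ to the point of $[R(\orho),1]$ nearest to $R_{n}^{(i)}$.

\begin{theorem}\label{thmRho}
If [A1] holds, then $\hat{\rho}_{n}^{(i)}\to^{P}\rho_{\star}^{(i)}$ for every $i\in\cN$.
\end{theorem}

\begin{remark}\label{remDegenerate}
Theorem 3 of [NU] is stated without the restriction $i\in\cN$, but the restriction cannot be dropped. A counterexample satisfying [A1]--[A3] is given in Appendix B. The main theorem nevertheless holds exactly as stated in [NU], and we prove it without any assumption on $\cN$.
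\end{remark}

\section{Least square estimation of the diffusion and drift parameters}

With the lag $\ell(\rho):=[\max_{i}\rho^{(i)}]+2$, the quasi-likelihood functions of [NU] are
\begin{align*}
\mathbb{H}_{1,n}(\alpha|\rho)&:=-\sum_{k=1}^{n}\left\|h^{-1}\Delta_{k}^{\otimes2}-\mathbb{G}(\oX_{k-1},\alpha|\rho)\right\|^{2},\\
\mathbb{H}_{2,n}(\beta|\rho)&:=-\sum_{k=\ell(\rho)}^{n}h^{-1}\left|\Delta_{k}-h\,b(\oX_{k-\ell(\rho)},\beta)\right|^{2}.
\end{align*}
Put $\tilde{\rho}_{n}:=\rho_{\star}$ if the smoothing parameter is known, and $\tilde{\rho}_{n}:=\hat{\rho}_{n}$ otherwise. Let $\hat{\alpha}_{n}\in\Theta_{1}$ and $\hat{\beta}_{n}\in\Theta_{2}$ be measurable maximisers of $\mathbb{H}_{1,n}(\cdot|\tilde{\rho}_{n})$ and $\mathbb{H}_{2,n}(\cdot|\tilde{\rho}_{n})$.

\begin{theorem}[Nakakita and Uchida]\label{thmMain}
Suppose that [A1]--[A3] hold. Then, for either choice of $\tilde{\rho}_{n}$,
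\begin{align*}
\hat{\alpha}_{n}\to^{P}\alpha_{\star}\qquad\text{and}\qquad\hat{\beta}_{n}\to^{P}\beta_{\star}.
\end{align*}
\end{theorem}

\section{Summary}

A convolutional observation is an average of direct observations on shifted grids. Working on each grid first reduces the stochastic analysis behind Theorem \ref{thmMain} to one moment bound and one integration by parts, and it identifies the smoothing factor as a mean overlap. The proof also shows what is required of the plug-in value $\tilde{\rho}_{n}$: it must lie in $\Theta_{\rho}$ and be consistent in the coordinates that carry noise. Of [A2], only the bounds on $\partial_{\alpha}a$ and $\partial_{\beta}b$ are used.

\section*{Appendix A. Proofs}

We assume [A1] throughout and take $n$ so large that $h\le1\le T$. Two facts of stochastic calculus are used \citep[Chapter IV]{RY1999}. For continuous semimartingales $U,V$ starting from zero, the product formula reads $UV=\int V\dd U+\int U\dd V+\langle U,V\rangle$. For a continuous local martingale $M$ starting from zero and $p\ge2$, the Burkholder--Davis--Gundy inequality gives $\|M_{t}\|_{p}^{2}\le C_{p}\|\langle M\rangle_{t}\|_{p/2}$.

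\subsection*{Nonasymptotic results}
We write $Y=\OO(\epsilon)$ if $\|Y\|_{p}\le C_{p}\epsilon$ for every $p\ge2$, with $C_{p}$ independent of $n$ and of the running variables $k,t,u,v,\theta,\theta'$. By H\"{o}lder's inequality, $\OO(\epsilon)\OO(\epsilon')=\OO(\epsilon\epsilon')$. By Minkowski's inequality, a discrete or integral average of $\OO(\epsilon)$ terms is $\OO(\epsilon)$. By [A1](ii), any function of $X_{t}$ of polynomial growth is $\OO(1)$.

Let $I\subset[-\lambda,\infty)$ be an interval of length $|I|$, and let $H$ be predictable with $H_{t}=\OO(\epsilon)$. Then, uniformly in $I$,
\begin{align}\label{eqBDG}
\int_{I}H_{t}\,\dd X_{t}^{(i)}=\int_{I}H_{t}b^{(i)}(X_{t})\,\dd t+\OO\big(\epsilon|I|^{1/2}\big)=\OO\big(\epsilon|I|+\epsilon|I|^{1/2}\big),
\end{align}
because the martingale part has quadratic variation $\int_{I}H_{t}^{2}A^{(i,i)}(X_{t})\,\dd t=\OO(\epsilon^{2}|I|)$. Taking $H=1$, we see that increments of $X$ over a bounded number of steps are $\OO(\sqrt{h})$. In particular, $\Delta_{k}=\OO(\sqrt{h})$.

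Call $g:\R^{d}\times\Theta\to\R$ \emph{regular} if, for some $C$,
\begin{align*}
|g(x,\theta)-g(x',\theta')|\le C(1+|x|+|x'|)^{C}\left(|x-x'|+|\theta-\theta'|\right).
\end{align*}
Regular functions have polynomial growth uniformly in $\theta$, and their sums and products are regular. The entries of $A(x)$ and $b(x)$ are regular by [A1](i). Under [A2] so are those of $A(x,\alpha)$ and $b(x,\beta)$, since $\Theta$ is convex.

For $k\ge1$, put
\begin{align*}
\tau_{k}:=(k-1-\orho)h\ge-\lambda,\qquad Z_{k}:=X_{\tau_{k}}.
\end{align*}
Fix an integer $\ell\ge1$. If $Y=X_{t}$ with $\tau_{k}\le t\le kh$, or $Y=\oX_{k-\ell}$ with $k\ge\ell$, then $Y-Z_{k}=\OO(\sqrt{h})$. Hence, for regular $g$,
\begin{align}\label{eqFreeze}
\sup_{\theta}|g(Y,\theta)-g(Z_{k},\theta)|=\OO(\sqrt{h}).
\end{align}

The next lemma is the core of the proof.

\begin{lemma}\label{lemKey}
Let $\eta_{1},\ldots,\eta_{n}$ be real random variables with $\eta_{k}=\OO(1)$.
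\begin{itemize}
\item[(i)] If each $\eta_{k}$ is $\cF_{(k-1-\rho_{\star}^{(i)})h}$-measurable, then
\begin{align*}
\frac{1}{T}\sum_{k=1}^{n}\eta_{k}\Delta_{k}^{(i)}=\frac{1}{n}\sum_{k=1}^{n}\eta_{k}b^{(i)}(Z_{k})+\OO\big(\sqrt{h}+T^{-1/2}\big).
\end{align*}
\item[(ii)] If each $\eta_{k}$ is $\cF_{\tau_{k}}$-measurable, then
\begin{align*}
\frac{1}{T}\sum_{k=1}^{n}\eta_{k}\Delta_{k}^{(i)}\Delta_{k}^{(j)}=\frac{f_{ij}(\rho_{\star})}{n}\sum_{k=1}^{n}\eta_{k}A^{(i,j)}(Z_{k})+\OO(\sqrt{h}).
\end{align*}
\end{itemize}
\end{lemma}

\begin{proof}
For $u,v\in[0,1]$, let $I_{k}$ and $J_{k}$ be the interval $((k-1)h,kh]$ shifted to the left by $u\rho_{\star}^{(i)}h$ and by $v\rho_{\star}^{(j)}h$, respectively. Both lie in $(\tau_{k},kh]$. Write $X(I)$ for the increment of $X$ over an interval $I$. By \eqref{eqObs},
\begin{align*}
\Delta_{k}^{(i)}=\int_{0}^{1}X^{(i)}(I_{k})\,\dd u,\qquad\Delta_{k}^{(j)}=\int_{0}^{1}X^{(j)}(J_{k})\,\dd v.
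\end{align*}
Fix $u$ and $v$. The intervals $I_{1},\ldots,I_{n}$ are disjoint, and so are $J_{1},\ldots,J_{n}$.

(i) The process $H_{t}=\sum_{k}\eta_{k}\mathbf{1}_{I_{k}}(t)$ is predictable and $\OO(1)$. Applying \eqref{eqBDG} on $(-\lambda,T]$ and then \eqref{eqFreeze}, we get
\begin{align*}
\sum_{k}\eta_{k}X^{(i)}(I_{k})&=\sum_{k}\eta_{k}\int_{I_{k}}b^{(i)}(X_{t})\,\dd t+\OO(\sqrt{T})\\
&=h\sum_{k}\eta_{k}b^{(i)}(Z_{k})+\OO\big(T\sqrt{h}+\sqrt{T}\big).
\end{align*}
Divide by $T$ and integrate over $u$.

(ii) Put $U_{k,t}:=\int_{-\lambda}^{t}\mathbf{1}_{I_{k}}\dd X^{(i)}$ and $V_{k,t}:=\int_{-\lambda}^{t}\mathbf{1}_{J_{k}}\dd X^{(j)}$. Both are $\OO(\sqrt{h})$. The product formula gives
\begin{align*}
X^{(i)}(I_{k})X^{(j)}(J_{k})=\int_{I_{k}}V_{k,t}\,\dd X_{t}^{(i)}+\int_{J_{k}}U_{k,t}\,\dd X_{t}^{(j)}+\int_{I_{k}\cap J_{k}}A^{(i,j)}(X_{t})\,\dd t.
\end{align*}
Multiply by $\eta_{k}$ and sum over $k$. The first terms add up to $\int_{-\lambda}^{T}H\,\dd X^{(i)}$, where now $H_{t}=\sum_{k}\eta_{k}V_{k,t}\mathbf{1}_{I_{k}}(t)$ is predictable and $\OO(\sqrt{h})$. By \eqref{eqBDG} this integral is $\OO(T\sqrt{h})$. The same holds for the second terms. In the third terms, \eqref{eqFreeze} lets us replace $X_{t}$ by $Z_{k}$ with total error $\OO(T\sqrt{h})$. Since $|I_{k}\cap J_{k}|=h(1-|u\rho_{\star}^{(i)}-v\rho_{\star}^{(j)}|)_{+}$, we obtain
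\begin{align*}
\frac{1}{T}\sum_{k}\eta_{k}X^{(i)}(I_{k})X^{(j)}(J_{k})=\big(1-|u\rho_{\star}^{(i)}-v\rho_{\star}^{(j)}|\big)_{+}\,\frac{1}{n}\sum_{k}\eta_{k}A^{(i,j)}(Z_{k})+\OO(\sqrt{h}).
\end{align*}
Integrate over $u$ and $v$. In both parts the final remainder is a difference of expressions that are pathwise continuous in $(u,v)$, so Minkowski's inequality applies to its integral.
\end{proof}

\subsection*{Laws of large numbers}
Convergence uniformly in $\theta$ will mean that the supremum over $\Theta$ of the absolute error tends to zero in probability. We first recall Kolmogorov's chaining argument.

\begin{lemma}\label{lemChain}
Let $S_{n}$ be real random fields on $\Theta$ with continuous paths. If $S_{n}(\theta)\to^{P}0$ for each $\theta$, and $S_{n}(\theta)-S_{n}(\theta')=\OO(|\theta-\theta'|)$, then $S_{n}\to^{P}0$ uniformly in $\theta$.
\end{lemma}

\begin{proof}
Fix $p>m:=m_{1}+m_{2}$. For $q\ge0$, choose a $2^{-q}$-net $E_{q}\subset\Theta$ with at most $C2^{qm}$ points, and let $\pi_{q}\theta$ be a point of $E_{q}$ nearest to $\theta$. Put $W_{n,q}:=\max_{\theta\in E_{q+1}}|S_{n}(\theta)-S_{n}(\pi_{q}\theta)|$. Bounding a maximum of $p$-th powers by their sum gives $\|W_{n,q}\|_{p}\le C'2^{-q(1-m/p)}$. We have $\max_{E_{q+1}}|S_{n}|\le\max_{E_{q}}|S_{n}|+W_{n,q}$, so by continuity
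\begin{align*}
\sup_{\Theta}|S_{n}|\le\max_{E_{Q}}|S_{n}|+\sum_{q\ge Q}W_{n,q}
\end{align*}
for every $Q$. The sum tends to zero in $L^{p}$ as $Q\to\infty$, uniformly in $n$. For fixed $Q$, the maximum tends to zero in probability.
\end{proof}

\begin{proposition}\label{propLLN}
Let $g$ be regular, write $g_{\theta}:=g(\cdot,\theta)$, and fix an integer $\ell\ge1$. Uniformly in $\theta$,
\begin{align}
\frac{1}{n}\sum_{k=\ell}^{n}g_{\theta}(\oX_{k-\ell})&\to^{P}\nu_{0}(g_{\theta}),\label{eqL0}\\
\frac{1}{T}\sum_{k=\ell}^{n}g_{\theta}(\oX_{k-\ell})\Delta_{k}^{(i)}\Delta_{k}^{(j)}&\to^{P}f_{ij}(\rho_{\star})\,\nu_{0}(g_{\theta}A^{(i,j)}),\label{eqL2}\\
\frac{1}{T}\sum_{k=\ell}^{n}g_{\theta}(\oX_{k-\ell})\Delta_{k}^{(i)}&\to^{P}\nu_{0}(g_{\theta}b^{(i)})\quad\text{if }\ell\ge1+\rho_{\star}^{(i)}\text{ or }i\notin\cN.\label{eqL1}
\end{align}
\end{proposition}

\begin{proof}
Let (\ref{eqL1}$'$) denote the limit \eqref{eqL1} with $Z_{k}$ in place of $\oX_{k-\ell}$ and with no condition on $i$ or $\ell$. Steps 1 and 2 prove \eqref{eqL0}, \eqref{eqL2}, (\ref{eqL1}$'$), and the case $\ell\ge1+\rho_{\star}^{(i)}$ of \eqref{eqL1}. In Lemma \ref{lemKey} we always take $\eta_{k}=0$ for $k<\ell$.

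\emph{Step 1: fixed $\theta$.} By \eqref{eqFreeze} and [A1](iii), every regular $g$ satisfies
\begin{align}\label{eqRiemann}
\frac{1}{n}\sum_{k=\ell}^{n}g_{\theta}(Z_{k})=\frac{1}{T}\int_{-\lambda}^{T}g_{\theta}(X_{t})\,\dd t+\OO\big(\sqrt{h}+T^{-1}\big)\to^{P}\nu_{0}(g_{\theta}).
\end{align}
Replacing $\oX_{k-\ell}$ by $Z_{k}$ changes the left sides of \eqref{eqL0} and \eqref{eqL2} by $\OO(\sqrt{h})$. This proves \eqref{eqL0}. Lemma \ref{lemKey} with $\eta_{k}=g_{\theta}(Z_{k})$, followed by \eqref{eqRiemann} for $gA^{(i,j)}$ and $gb^{(i)}$, proves \eqref{eqL2} and (\ref{eqL1}$'$). The weight $\eta_{k}=g_{\theta}(\oX_{k-\ell})$ is $\cF_{(k-\ell)h}$-measurable, so it is admissible in Lemma \ref{lemKey}(i) when $\ell\ge1+\rho_{\star}^{(i)}$. Then \eqref{eqFreeze} and \eqref{eqRiemann} give \eqref{eqL1}.

\emph{Step 2: uniformity.} Replace $g_{\theta}$ by $(g_{\theta}-g_{\theta'})/|\theta-\theta'|$. The new weights are still $\OO(1)$ and have the same measurability. Hence the four left sides become $\OO(1)$: term by term for \eqref{eqL0} and \eqref{eqL2}, and by Lemma \ref{lemKey}(i) for the other two. The right sides are Lipschitz in $\theta$, since $\nu_{0}$ has all moments. So Lemma \ref{lemChain} applies to the difference of the two sides.

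\emph{Step 3: $i\notin\cN$.} Let $\delta_{k}:=\sup_{\theta}|g_{\theta}(\oX_{k-\ell})-g_{\theta}(Z_{k})|=\OO(\sqrt{h})$. For every $\theta$, the left sides of \eqref{eqL1} and (\ref{eqL1}$'$) differ by at most
\begin{align*}
\left(\frac{1}{T}\sum_{k=\ell}^{n}\delta_{k}^{2}\right)^{1/2}\left(\frac{1}{T}\sum_{k=\ell}^{n}\big(\Delta_{k}^{(i)}\big)^{2}\right)^{1/2}.
\end{align*}
The first factor is bounded in probability. The second tends to zero in probability by \eqref{eqL2} with $g=1$, because $\nu_{0}(A^{(i,i)})=0$.
\end{proof}

\subsection*{Proofs of the results in Section 3}

\begin{proof}[Proof of Lemma \ref{lemR}]
$R$ is continuous because $f$ is continuous and positive. The function $e(y):=y\phi'(y)/\phi(y)$ equals $3-3/(3-y)$ on $(0,1]$ and $1+1/(3y-1)$ on $[1,\infty)$, so it is strictly decreasing. Hence $yR'(y)/R(y)=e(y)-e(y/2)<0$ for $y>0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmRho}]
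Put $y:=\rho_{\star}^{(i)}$. By \eqref{eqL2} with $g=1$ and $\ell=1$, the numerator of $R_{n}^{(i)}$, divided by $T$, tends in probability to $f(y,y)\nu_{0}(A^{(i,i)})$. The subsample $(\oX_{2k})_{k}$ is again of the form \eqref{eqObs}, with $(n,h,\rho_{\star},\orho)$ replaced by $([n/2],2h,\rho_{\star}/2,\orho/2)$, and its time horizon is $2[n/2]h\sim T$. So the denominator, divided by $T$, tends in probability to $f(y/2,y/2)\nu_{0}(A^{(i,i)})$, which is positive for $i\in\cN$. Thus $R_{n}^{(i)}\to^{P}R(y)$. By Lemma \ref{lemR}, the map from $R_{n}^{(i)}$ to $\hat{\rho}_{n}^{(i)}$ is continuous and sends $R(y)$ to $y$.
\end{proof}

\subsection*{Proof of the result in Section 4}

\begin{proof}[Proof of Theorem \ref{thmMain}]
For either choice of $\tilde{\rho}_{n}$, we have $\tilde{\rho}_{n}\in\Theta_{\rho}$ and, by Theorem \ref{thmRho}, $\tilde{\rho}_{n}^{(i)}\to^{P}\rho_{\star}^{(i)}$ for $i\in\cN$.

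\emph{The diffusion parameter.} Put $D_{\alpha}:=A(\cdot,\alpha)-A$ and $\tilde{f}_{ij}:=f_{ij}(\tilde{\rho}_{n})$. Expanding the squares shows that $n^{-1}\{\mathbb{H}_{1,n}(\alpha|\tilde{\rho}_{n})-\mathbb{H}_{1,n}(\alpha_{\star}|\tilde{\rho}_{n})\}$ equals
\begin{align*}
\sum_{i,j}\left\{\frac{2\tilde{f}_{ij}}{T}\sum_{k=1}^{n}D_{\alpha}^{(i,j)}(\oX_{k-1})\Delta_{k}^{(i)}\Delta_{k}^{(j)}
-\frac{\tilde{f}_{ij}^{2}}{n}\sum_{k=1}^{n}\Big(2D_{\alpha}^{(i,j)}A^{(i,j)}+\big(D_{\alpha}^{(i,j)}\big)^{2}\Big)(\oX_{k-1})\right\}.
\end{align*}
The random factors $\tilde{f}_{ij}$ are bounded and stand outside the sums over $k$. By \eqref{eqL0} and \eqref{eqL2}, the expression is therefore, uniformly in $\alpha$,
\begin{align*}
2\sum_{i,j}\tilde{f}_{ij}\big(f_{ij}(\rho_{\star})-\tilde{f}_{ij}\big)\nu_{0}\big(D_{\alpha}^{(i,j)}A^{(i,j)}\big)-\sum_{i,j}\tilde{f}_{ij}^{2}\,\nu_{0}\Big(\big(D_{\alpha}^{(i,j)}\big)^{2}\Big)+o_{P}(1).
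\end{align*}
In the first sum, a term with $i,j\in\cN$ is $o_{P}(1)$ uniformly in $\alpha$, by continuity of $f$. Every other term is zero, because then $A^{(i,j)}=0$ $\nu_{0}$-a.e. In the second sum, $\tilde{f}_{ij}\ge cf_{ij}(\rho_{\star})$ by \eqref{eqBounds}, so this sum is at least $-c^{2}\mathbb{V}_{1}(\alpha)$. The whole expression is nonnegative at the maximiser $\hat{\alpha}_{n}$, and [A3] gives
\begin{align*}
c^{2}\chi|\hat{\alpha}_{n}-\alpha_{\star}|^{2}\le-c^{2}\mathbb{V}_{1}(\hat{\alpha}_{n})\le o_{P}(1).
\end{align*}

\emph{The drift parameter.} Put $B_{\beta}:=b(\cdot,\beta)-b$. On the event $\{\ell(\tilde{\rho}_{n})=\ell\}$, the difference $T^{-1}\{\mathbb{H}_{2,n}(\beta|\tilde{\rho}_{n})-\mathbb{H}_{2,n}(\beta_{\star}|\tilde{\rho}_{n})\}$ equals
\begin{align*}
F_{\ell,n}(\beta):=\frac{2}{T}\sum_{k=\ell}^{n}B_{\beta}(\oX_{k-\ell})\cdot\Delta_{k}-\frac{1}{n}\sum_{k=\ell}^{n}\big(2B_{\beta}\cdot b+|B_{\beta}|^{2}\big)(\oX_{k-\ell}).
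\end{align*}
Let $\mathcal{L}$ be the finite set of integers $\ell\in[2,\orho+2]$ such that $\ell\ge1+\rho_{\star}^{(i)}$ for all $i\in\cN$. For $\ell\in\mathcal{L}$, \eqref{eqL0} and \eqref{eqL1} give $F_{\ell,n}\to^{P}\mathbb{V}_{2}$ uniformly in $\beta$.

For $i\in\cN$, the integer $\lceil\rho_{\star}^{(i)}\rceil-1$ is strictly less than $\rho_{\star}^{(i)}$. With probability tending to one it is therefore at most $\tilde{\rho}_{n}^{(i)}$, and then $\ell(\tilde{\rho}_{n})\ge\lceil\rho_{\star}^{(i)}\rceil+1$. Hence $P(\ell(\tilde{\rho}_{n})\in\mathcal{L})\to1$. On this event, the inequality $F_{\ell(\tilde{\rho}_{n}),n}(\hat{\beta}_{n})\ge0$ and [A3] give
\begin{align*}
\chi|\hat{\beta}_{n}-\beta_{\star}|^{2}\le-\mathbb{V}_{2}(\hat{\beta}_{n})\le\max_{\ell\in\mathcal{L}}\sup_{\beta}|F_{\ell,n}(\beta)-\mathbb{V}_{2}(\beta)|.
\end{align*}
The right side tends to zero in probability.
\end{proof}

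\section*{Appendix B. Elementary complements}

\subsection*{Agreement of $f$ with $f_{\mathbb{G}}$}
By \eqref{eqClosed}, $f(y,0)=f(0,y)$ equals $1-y/2$ for $0\le y\le1$ and $1/(2y)$ for $y>1$. These are the first five rows of the table in Section 2.1 of [NU]. For $y\ge z>0$, inserting the definition of $\phi$ gives
\begin{align*}
6yzf(y,z)=\begin{cases}
-3y^{2}z+3yz^{2}+6yz-2z^{3}&\text{if }y\le1,\\
3z^{2}+3z-z^{3}&\text{if }z\le1,\ y>z+1,\\
6z-1&\text{if }z>1,\ y>z+1,\\
(y-z)^{3}-3y^{2}+6yz+3y-1-z^{3}&\text{if }z\le1<y\le z+1,\\
(y-z)^{3}-3(y-z)^{2}+3y+3z-2&\text{if }z>1,\ y\le z+1.
\end{cases}
\end{align*}
These are rows 6, 8, 9, 10 and 11. Since $f$ is symmetric, exchanging $y$ and $z$ gives rows 7, 14, 15, 12 and 13.

\subsection*{The example for Remark \ref{remDegenerate}}
This example is not used in any of the proofs above. Take $\Theta_{1}=\Theta_{2}=[1,2]$ and
\begin{align*}
\dd X_{t}^{(1)}=X_{t}^{(2)}\dd t,\qquad\dd X_{t}^{(2)}=-\big(X_{t}^{(1)}+\beta X_{t}^{(2)}\big)\dd t+\alpha\,\dd w_{t},
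\end{align*}
started from the invariant law $N(0,\kappa I_{2})$, where $\kappa:=\alpha_{\star}^{2}/(2\beta_{\star})$. This is a stationary ergodic Ornstein--Uhlenbeck process, so [A1] and [A2] hold. Condition [A3] holds because $\mathbb{V}_{1}(\alpha)=-f_{22}(\rho_{\star})^{2}(\alpha^{2}-\alpha_{\star}^{2})^{2}$ and $\mathbb{V}_{2}(\beta)=-\kappa(\beta-\beta_{\star})^{2}$.

Here $\Delta_{k}^{(1)}=hZ_{k}^{(2)}+\OO(h^{3/2})$. By \eqref{eqRiemann}, the numerator of $R_{n}^{(1)}$ is $nh^{2}(\kappa+o_{P}(1))$. Likewise the denominator is $[n/2](2h)^{2}(\kappa+o_{P}(1))$, so $R_{n}^{(1)}\to^{P}1/2$. Since $R$ decreases strictly to the limit $1/2$, we have $R(\orho)>1/2$. Therefore $P(\hat{\rho}_{n}^{(1)}=\orho)\to1$, whatever the value of $\rho_{\star}^{(1)}$.

\end{document}
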